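# On the Possible Rates of Nash Regret in Zero-Sum Matrix Games: The Minimax Exponent Is Always Rational

Claude

*Autonomous unpublished manuscript*

## Abstract

A row player repeatedly plays an unknown zero-sum matrix game against an adaptive column player who knows the matrix. Maiti, Jamieson and Ratliff showed that the Nash regret can be polylogarithmic or of order $\sqrt T$, depending on what the row player observes. We determine all polynomial rates that can occur when the matrix comes from a known finite list and the feedback is an arbitrary noisy signal with finitely many values.

Our main theorem is that the minimax Nash regret is always $T^{\alpha+o(1)}$ with $\alpha$ rational. It makes no assumption on the number of games, their equilibria or the signals. It also holds for every compact semialgebraic set of matrices when the row player observes only the opponent's actions. For finite lists, the exponents that occur are exactly $1$ and the rationals in $[0,2/3]$.

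The usual comparison of one-round regret with one-round information can overestimate Nash regret by a factor of $\sqrt T$. We replace it with a comparison made on a thin, curved box of beliefs, and prove that one box of bounded algebraic complexity per horizon always attains the true exponent.

## 1 Introduction

Suppose a firm enters a market held by an incumbent. The entrant has several candidate models of demand, and the incumbent knows which one is correct. Every week both firms act, and the entrant receives a noisy report. This might be its own revenue, the rival's price, or a survey that it has paid for. An entrant who knew the model could secure the value of the game every week. Its cumulative shortfall from that value is its *Nash regret*.

Maiti, Jamieson and Ratliff [17] showed that the nature of the report matters a great deal. An algorithm that ignores the opponent's actions suffers $\Omega(\sqrt T)$ Nash regret, even with noisy observations of the whole matrix. An algorithm that stays in a small box around an estimated equilibrium, and moves inside it in response to those actions, achieves instance-dependent $O(\log^2T)$ regret. This paper asks which rates are possible when both the feedback and the prior knowledge are allowed to vary.

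### 1.1 Problem Setting

An *instance* consists of matrices $A^\theta\in[-1,1]^{n\times m}$ for $\theta\in\Theta$, a finite set $S$ of signals, and distributions $P^\theta(\cdot\mid i,j)$ on $S$. The row player knows the instance but not $\theta$.

In round $t$ the players simultaneously choose a row $i_t$ and a column $j_t$, possibly at random. The row player then observes $s_t\sim P^\theta(\cdot\mid i_t,j_t)$. The column player knows $\theta$, the algorithm, and all past actions and signals. Let $V^*_A$ be the value of $A$, and put $M^\theta_{ij}=V^*_{A^\theta}-A^\theta_{ij}$. The minimax Nash regret is
$$R_T=\inf_{\text{algorithm}}\ \sup_{\theta}\ \sup_{\text{column player}}\ \mathbb E\sum_{t=1}^T M^\theta_{i_tj_t}.$$

We study two models.

- **Finite list.** The set $\Theta$ is finite and the distributions $P^\theta$ are arbitrary.
- **Confidence set.** The matrices form a compact semialgebraic set, and $s_t=j_t$.

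A set is semialgebraic if it is a Boolean combination of polynomial inequalities. Its *complexity* is at most $D$ if $D$ inequalities of degree at most $D$ suffice. The same terms apply to maps through their graphs.

The first model includes full-information and bandit feedback with finitely supported noise, whether the column is observed or hidden. It includes finite classes of finite episodic Markov games, with policies as actions and trajectories as signals. It also includes finite partial monitoring with a loss matrix $L$: take $A^\theta_{ij}=L_{\theta j}-L_{ij}$ for each action $\theta$ that is not strictly dominated.

The second model is the problem faced by the subroutine of [17], which freezes its estimate of the matrix and watches only the opponent. Here the set of plausible matrices can have any semialgebraic shape.

We ask the following question.

> *Does every instance have a well-defined polynomial rate of Nash regret, and if so, which rates occur?*

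### 1.2 Our Contributions

**Theorem 1.** *For every instance of either model, the limit*
$$\alpha=\lim_{T\to\infty}\frac{\log(1+R_T)}{\log T}$$
*exists and is rational. If $\alpha>0$, then $R_T\ge cT^\alpha$ for some $c>0$ and all large $T$.*

| Prior knowledge | Feedback | Exponents that occur |
|---|---|---|
| Finite list | Arbitrary | exactly $(\mathbb Q\cap[0,\frac23])\cup\{1\}$ |
| Finite list | Independent of the row played | exactly $(\mathbb Q\cap[0,\frac12])\cup\{1\}$ |
| Confidence set | Opponent's action | exactly $(\mathbb Q\cap[0,\frac12])\cup\{1\}$ |
| Finite list | Own noisy reward only | include $\frac12,\frac13,\frac14,\dots$ |

*Table 1: Possible exponents of the minimax Nash regret.*

- In Section 2, we show that Theorem 1 is sharp and that the usual one-round test does not determine the rate.
- In Section 3, we introduce *box certificates*, show that they determine the rate, and deduce Theorem 1. This is the main contribution.

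### 1.3 Related Work

**Learning in Games.** O'Donoghue, Lattimore and Osband [20] obtained $\tilde O(\sqrt T)$ Nash regret under bandit feedback with observed actions. Zhang [25] extended the polylogarithmic bandit guarantee of [17] from $2\times2$ games to all dimensions. Ito et al. [14] noted that $\sqrt T$ is unavoidable with a hidden opponent, even on a finite list of $2\times2$ games. Each of these results concerns a particular feedback model.

**Partial Monitoring.** Finite partial monitoring has exactly four exponents, $0,\frac12,\frac23$ and $1$ [3, 16]. The closest result to ours is by Lattimore [15]. He showed that an information ratio determines the upper limit of the exponent for Rustichini's regret, and found a finite game with exponent $4/7$. The decision-estimation coefficient [9] is a related one-round quantity. Section 2.2 shows that Nash regret needs a finer one.

**Repeated Games with Incomplete Information.** With a prior on $\theta$, the finite-list model is a repeated game in the sense of Aumann and Maschler [1]. We use their belief recursion. The ceilings $\frac12$ and $\frac23$ in Table 1 are essentially classical [1, 19], and Zamir [24] showed that order $\sqrt T$ occurs. Sandomirskiy [22] gave conditions for bounded and for $\sqrt T$ growth in almost-fair games. Mannor and Perchet [18] studied the same two regimes in Blackwell approachability [5].

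Bewley and Kohlberg [4] obtained rational exponents for stochastic games from the fact that the discounted value is semialgebraic. Here the state is a belief, and the recursion is an equation for a function, so their argument does not apply.

## 2 Failure of the two-rate picture and of one-round tests

### 2.1 Intermediate rates

**Theorem 2.** *The statements in Table 1 hold. Every exponent listed there is attained with two games.*

The examples use chains of linear constraints. In one family, each link multiplies the column player's profit by the posterior odds of the two games. In another, each link makes the profitable columns rarer. The lengths of the chains set the exponent. The proof is in Appendix D.

### 2.2 The failure of the one-round test

Consider a finite list, a probability vector $q$ on $\Theta$, and mixed columns $y^\theta$. For a row $i$, let $\pi_\theta$ be the law of the signal in game $\theta$, and let $\pi=\sum_\theta q_\theta\pi_\theta$. The regret and the information of that row are
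$$r_i=\sum_\theta q_\theta(M^\theta y^\theta)_i,\qquad h_i=\sum_{\theta:\,q_\theta>0}\ \sum_s\Big(\sqrt{\pi_\theta(s)}-\sqrt{\pi(s)}\Big)^2 .$$
In the spirit of [9, 15], say that $q$ *passes the one-round test at level $R$* if some choice of the $y^\theta$ satisfies
$$r_i\ge R/T+R\,h_i\qquad\text{for all } i.\tag{1}$$

**Claim 1.** *There is an instance with $R_T\le1$ in which a belief passes the test at level $\Omega(\sqrt T)$.*

*Proof.* Let $i,j\in\{-1,1\}$, $A^1_{ij}=(i-j)/2$ and $A^0=-A^1$, with the column observed. Both values are $0$. If the row player copies the previous column, the rewards telescope, so $R_T\le1$.

At the uniform belief, let the column have mean $\varepsilon$ in game 1 and $-\varepsilon$ in game 0. Then $r_i=\varepsilon/2$ and $h_i=O(\varepsilon^2)$. Take $\varepsilon=T^{-1/2}$. ∎

In this example the column player profits only near one belief, and cannot keep the belief there. A correct test must account for the size and shape of the profitable region.

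## 3 Rationality of the exponent

The proof has two parts.

*From a box to a lower bound.* Suppose the column player profits at every belief in a box, after paying for the movement of the belief relative to the sides of that box. Then it can hold the belief in the box and collect the profit.

*From regret to a box.* If the regret is large, such a box exists. Moreover, its algebraic complexity stays bounded as we approach the true exponent. The best level of a box of bounded complexity is a semialgebraic function of $T$, so it grows like a rational power.

Throughout, $\|\cdot\|$ is the maximum norm.

### 3.1 Beliefs and frames

Put $b_\theta=e_\theta$ for a finite list and $b_\theta=(1,M^\theta)$ for a confidence set. *Beliefs* are the points of the convex cone $\mathcal C$ generated by the $b_\theta$. The *mass* $\mu$ is the linear functional with $\mu(b_\theta)=1$.

The *pure move* $(\theta,j)$ is the tuple
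$$\big(b_\theta,\ (M^\theta_{ij})_i,\ (P^\theta(s\mid i,j)\,b_\theta)_{i,s}\big).$$
A *move at $q$* is a nonnegative combination $(q,(r_i),(q^{i,s}))$ of pure moves. By Carathéodory's theorem, the moves form a closed semialgebraic cone.

Under row $i$, the next belief is $q'=q^{i,s}/p_s$ with probability $p_s=\mu(q^{i,s})/\mu(q)$. Thus $\mathbb E_iq'=q$ and $\mu(q')=\mu(q)$. Define $V_0=0$ and
$$V_{t+1}(q)=\max_{\text{moves at }q}\ \min_i\ \big(r_i+\mathbb E_iV_t(q')\big).\tag{2}$$

**Lemma 1** (Appendix A). *Each $V_t$ is nonnegative, concave and positively homogeneous, and $R_T=\max_{\mu(q)=1}V_T(q)$. For a finite list, $V_t$ is $2t$-Lipschitz in the $\ell_1$ norm.*

We next choose local coordinates, using barycentric spanners [2]. For a finite list, let $\mathcal K$ be the cone generated by any nonempty subset of the $e_\theta$. For a confidence set, let $\mathcal K=\mathcal C$. Put $d=\dim\mathcal K$.

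Let $q_0$ have mass one and lie in the relative interior of $\mathcal K$. A *frame at $q_0$* is a tuple $f_1,\dots,f_d$ of linear functionals on the span of $\mathcal K$, nonnegative on $\mathcal K$ and equal to $1$ at $q_0$, whose determinant has maximal absolute value. We identify a belief $q$ with $z=(f_k(q))_k$. For a finite list, Hadamard's inequality shows that these coordinates are the ratios $q_\theta/q_{0,\theta}$.

By Cramer's rule, any functional that is nonnegative on $\mathcal K$ and equals $1$ at $q_0$ is a combination of the $f_k$ with coefficients in $[-1,1]$. Hence
$$\{\|z-\mathbf 1\|\le1/d\}\subset\mathcal K\subset\mathbb R^d_+ .$$
Put $Z=\{\|z-\mathbf 1\|\le1/(2d)\}$. On $Z$ the mass lies in $[\frac12,\frac32]$.

If $z\in Z$ and $\vartheta\ge2d\|z'-z\|$, then $z'-(1-\vartheta)z\in\mathcal K$. Since $V_t$ is superadditive and nonnegative, it follows that
$$V_t(z')\ge\big(1-2d\|z'-z\|\big)_+V_t(z)\qquad(z\in Z,\ z'\in\mathcal K).\tag{3}$$

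**Remark 1:** Inequality (3) is where the Nash benchmark matters. The column player can always retreat to equilibrium play at no loss. It can therefore steer the belief a short distance, at the price of a small probability of giving up.

### 3.2 Box certificates

For $\ell>0$ let $H_\ell(u)=\min\{|u|,u^2/\ell\}$. This function is $2$-Lipschitz. It also satisfies $H_\ell(u+v)\le2H_\ell(u)+2H_\ell(v)$, because $\sqrt{H_\ell}$ is concave and increasing on $[0,\infty)$.

A box $B$ is the preimage, under a bi-Lipschitz map $\varphi$ of $\mathbb R^d$, of a rectangle with sides $\ell_1,\dots,\ell_d$. Its *cost function* is
$$\rho_B(z,z')=\sum_{k=1}^dH_{\ell_k}\big(\varphi_k(z')-\varphi_k(z)\big).$$
We say that the column player *wins at $z$ against $\rho$ at level $R$* if some move at $z$ satisfies
$$r_i\ge R/T+R\,\mathbb E_i\rho(z,z')\qquad\text{for all }i.$$
On $Z$ this forces $R\le3T$.

**Definition.** Let $D\ge1$. A *$D$-certificate of level $R$ for horizon $T$* consists of a frame, sides $\ell\in(0,D]^d$, and a semialgebraic bijection $\varphi$ of $\mathbb R^d$ of complexity at most $D$, with $\varphi$ and $\varphi^{-1}$ both $D$-Lipschitz. We require that $B=\varphi^{-1}(\prod_k[0,\ell_k])$ lies in $Z$, and that at every $z\in B$:

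- (a) the column player wins against $\rho_B$ at level $R$;
- (b) some matrix $G$ satisfies $\|\varphi(z')-\varphi(z)-G(z'-z)\|\le D\rho_B(z,z')$ for all $z'$.

**Proposition 1.** *A $D$-certificate of level $R$ for horizon $T$ implies $R_T\ge cR$, where $c>0$ depends only on $D$ and $\dim\mathcal C$.*

*Proof.* Let $\psi_k(u)=(u-\ell_k/2)^2/\ell_k$ on $[0,\ell_k]$, continued with slopes $\pm1$, and put $\Psi(w)=\sum_k\psi_k(w_k)$. Then $|\psi_k'|\le1$ and
$$\psi_k(u+v)-\psi_k(u)-\psi_k'(u)v\le2H_{\ell_k}(v).$$
Fix $z\in B$ and a winning move at $z$. Write $w=\varphi(z)$ and $w'=\varphi(z')$. Since $\mathbb E_iz'=z$, condition (b) gives $\|\mathbb E_iw'-w\|\le D\,\mathbb E_i\rho_B$. Therefore
$$\mathbb E_i\Psi(w')\le\Psi(w)+(dD+2)\,\mathbb E_i\rho_B(z,z').\tag{4}$$

Put $c_1=1/(dD+2)$ and $c_2=1/(2dD)$. We show by induction on $t\le T$ that
$$V_t(z)\ge c_1R\,\big(c_2t/T-\Psi(\varphi(z))\big)\qquad(z\in B).\tag{5}$$
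This is clear for $t=0$. Assume it for $t$.

Let $w^+$ be the coordinatewise projection of $w'$ onto the rectangle, and let $z^+=\varphi^{-1}(w^+)$. Then $\Psi(w')=\Psi(w^+)+\|w'-w^+\|_1$. The right side of (5) is at most $c_1c_2R$, so (3) gives
$$V_t(z')\ge c_1R\big(c_2t/T-\Psi(w^+)\big)-2dD\|w'-w^+\|_1\,c_1c_2R=c_1R\big(c_2t/T-\Psi(w')\big).$$
Insert this in (2). The term $R\,\mathbb E_i\rho_B$ in condition (a) pays for the increase in (4), and $R/T\ge c_1c_2R/T$. This proves (5) for $t+1$.

At the centre of the box, $V_T\ge c_1c_2R$ and the mass is at most $3/2$. Lemma 1 completes the proof. ∎

### 3.3 A box of bounded complexity attains the exponent

**Proposition 2.** *Suppose $\alpha=\limsup_T\log(1+R_T)/\log T$ is positive. There is a $D$ such that, for every $\varepsilon>0$, $D$-certificates of level $T^{\alpha-\varepsilon}$ exist for infinitely many $T$.*

The essential point is that $D$ does not depend on $\varepsilon$. The full proof is in Appendices B and C, and we outline it here.

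A belief martingale accumulates a cost of only $T^{o(1)}$ in any box of bounded complexity. So the regret is small if each frame can be covered by few boxes against which the column player fails to win. By compactness, some belief must therefore be winning against *every* box around it.

We then take smaller and smaller boxes around that belief. The boxes may keep changing, but their cost functions stabilize. The set of beliefs that win against the limiting cost is again semialgebraic, and it contains the required box.

*Proof of Theorem 1.* Let $\alpha$ be the upper limit. If $\alpha=0$, there is nothing to prove. Otherwise take $D$ from Proposition 2.

For real $T\ge1$, let $g(T)\le3T$ be the supremum of the levels of $D$-certificates, or $0$ if there are none. Maps of complexity at most $D$ are described by finitely many real parameters, so $g$ is semialgebraic by the Tarski–Seidenberg theorem. Hence $g(T)\sim cT^\beta$ with $\beta$ rational, and Proposition 2 gives $c>0$ and $\beta\ge\alpha$.

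By Proposition 1, $R_T\ge c'T^\beta$ for all large $T$. So $\beta=\alpha$ and the limit exists. ∎

**Remark 2:** For a finite list and a prior $p$ of full support, Lemma 1 gives $(\min_\theta p_\theta)R_T\le V_T(p)\le R_T$. The Bayesian Nash regret therefore has the same exponent. In particular, the value of every finite almost-fair game [22] has a rational growth exponent, for any number of states.

## 4 Conclusion & Future Works

In both models the minimax Nash regret has a rational exponent, witnessed by a box of beliefs of bounded complexity. Three questions remain open.

First, the upper bound loses a factor $T^{o(1)}$. We do not know whether $\alpha=0$ always implies polylogarithmic regret.

Second, the compactness argument gives no bound on $D$ and no efficient algorithm. An effective bound on $D$ would make $\alpha$ exactly computable.

Third, we do not treat a continuum of matrices together with continuing payoff feedback, which is the main setting of [17, 25]. Beliefs are then infinite-dimensional, and it is open whether structured families still have rational exponents.

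# Appendix

## A Technical results

### A.1 Facts from real algebraic geometry

**(S1)** [6, 8] Sets defined by first-order formulas over a real closed field are semialgebraic, and such formulas transfer between a real closed field and its real closed extensions. A semialgebraic function is $C^2$ outside a closed set of lower dimension. On each line it has a number of monotone pieces bounded in terms of its complexity. A real semialgebraic function of $T$ is eventually zero or asymptotic to $cT^\beta$ with $\beta\in\mathbb Q$.

**(S2)** [21], building on [13]. Over any real closed field, a bounded open semialgebraic set in dimension $d$ is, up to a set of lower dimension, a finite union of cells. After an orthogonal change of coordinates, each cell has the form
$$\{(u,v):u\in U,\ \xi(u)<v<\xi'(u)\}.$$
Here $U,\xi,\xi'$ are semialgebraic, and $\xi,\xi'$ are Lipschitz with a constant depending only on $d$.

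**(S3)** [23] The $\tau$-neighbourhood of a semialgebraic set of dimension less than $d$ meets $[0,1]^d$ in volume at most $C\tau$. The constant depends only on $d$ and the complexity of the set.

### A.2 The belief recursion (Proof of Lemma 1)

Let $\mathcal W_t$ be the set of linear functionals $w$ such that some algorithm has $t$-round regret at most $w(b_\theta)$ in every game $\theta$. Mixing algorithms shows that $\mathcal W_t$ is convex. Its members are nonnegative on $\mathcal C$, because the column player can play an equilibrium strategy.

We claim that $w\in\mathcal W_{t+1}$ if and only if there are a mixed row $x$ and functionals $w^{i,s}\in\mathcal W_t$ with
$$w(q)\ge\sum_ix_i\Big(r_i+\sum_sw^{i,s}(q^{i,s})\Big)\quad\text{for all moves.}\tag{6}$$
It suffices to check (6) on pure moves. For sufficiency, play $x$ and continue with the algorithm for $w^{i,s}$.

For necessity, let $x$ be the first mixed row of an algorithm that guarantees $w$. For a finite list, let $w^{i,s}(e_\theta)$ be the worst-case regret in game $\theta$ of the continuation after $(i,s)$. For a confidence set, consider the continuation after column $j$, mixed over the first row. It guarantees $w(b_\theta)-x^\top M^\theta e_j$, which is linear in $b_\theta$. Take this functional as $w^{i,j}$ for every $i$.

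Now fix $x$ and the $w^{i,s}$. The maximum of the right side of (6) over moves at $q$ is concave, homogeneous and upper semicontinuous in $q$. It is therefore the infimum of its linear majorants.

The right side of (6) is bilinear in the move and in $(x_i,x_iw^{i,s})$. The moves at $q$ form a compact convex set, and the second variable ranges over a convex set. By the minimax theorem, the functions $\inf_{w\in\mathcal W_t}w(q)$ satisfy (2), so they equal $V_t$.

This gives nonnegativity, concavity and homogeneity. A second use of the minimax theorem gives
$$R_T=\inf_{w\in\mathcal W_T}\max_{\mu(q)=1}w(q)=\max_{\mu(q)=1}V_T(q).$$
For a finite list we may restrict to $w\in[0,2t]^\Theta$, which gives the Lipschitz bound. ∎

## B Boxes and martingales

We organize the compactness argument in an ultrapower. For an earlier non-archimedean treatment of Lipschitz geometry, see [11].

Fix a sequence of horizons along which the upper limit $\alpha>0$ is attained. Pass to a nonprincipal ultrapower of $\mathbb R$ [10]. In Appendices B and C, $T$ denotes the class of this sequence. We use transfer and countable saturation: if countably many internal sets cover an internal set, then finitely many of them do.

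The letters $c,C$ denote positive standard reals, and *finite* means bounded by such a constant. Write $u\lesssim v$ if $u\le T^\varepsilon v$ for every standard $\varepsilon>0$. If $u\lesssim1$ for every member of an internal family, the same holds for the supremum. Put $\delta=T^{-3}$.

**Definability.** A *dyadic number* is a power $2^j$ with $|j|\le N\log T$ for some standard $N$. Fix a tuple $a$ of finitely many parameters, always including $T$ and the numbers describing the instance. An object is *definable over $a$* if it is given by a first-order formula of ordered fields whose parameters are $a$ and finitely many dyadic numbers. The definable numbers form a real closed field.

A *scheme* is a formula together with a bound $N$. There are countably many schemes, and for a given $a$ each has at most $(\log T)^C$ instances.

**Boxes.** A map is *tame* if it is definable, has a finite Lipschitz constant, and is finite at $0$. A *shear* subtracts from one coordinate a tame function of the others. A *chart* is a finite composition of shears and definable orthogonal maps. Charts are bi-Lipschitz and preserve volume.

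From now on a *box* is $B=\varphi^{-1}(\prod_k(0,\ell_k))$, where $\varphi$ is a chart and $\ell_1\ge\dots\ge\ell_d$ are finite dyadic numbers.

A finite point $z$ is *generic over $a$* if, for some standard $N$, every definable set containing $z$ has volume at least $T^{-N}$.

### B.1 Covering by boxes

**Lemma 2.** *If $z$ is generic and $E\ni z$ is definable, there is a box $B$ with $z\in B\subset E$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Sets of lower dimension have volume zero, so we may assume that $E$ is open and bounded by a standard constant.

Apply (S2) over the field of definable numbers. After an orthogonal map, $z=(u,v)$ lies in a cell contained in $E$. Extend $\xi$ to a tame function by the formula $\inf_{u'\in U}(\xi(u')+C\|\cdot-u'\|)$, and extend $\xi'$ likewise.

By genericity, the width $\xi'(u)-\xi(u)$ is at least $T^{-N'}$ for some standard $N'$. So it lies in $[\ell,2\ell)$ for a dyadic $\ell$. The point $u$ is generic, so by induction it lies in a box $B'\subset U\cap\{\xi'-\xi\ge\ell\}$.

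Over $B'$, the strips $\{\xi<v<\xi+\ell\}$ and $\{\xi'-\ell<v<\xi'\}$ are boxes inside $E$. One of them contains $z$. ∎

**Lemma 3.** *Let $Q$ be a standard cube and let $a$ range over an internal set. Let $P_1,P_2,\dots$ be internal properties of triples $(a,z,B)$, each implying the next. Suppose that every $z\in Q$ generic over $a$ lies in a box $B$, definable over $a$, that satisfies some $P_k(a,z,B)$.*

*Then there are an index $k$ and internal families $\mathcal B_a$ of boxes definable over $a$, with $|\mathcal B_a|\lesssim1$ and with uniformly finite sides and bi-Lipschitz constants, such that the following holds. Every point of $Q$ is within $\delta$ of some $\tilde z\in Q$ that lies in a box $B\in\mathcal B_a$ satisfying $P_k(a,\tilde z,B)$.*

*Proof.* Consider two kinds of internal sets of pairs $(a,z)$.

- For each scheme, take the pairs for which $z$ lies in an instance of volume less than $\delta^{d+1}$.
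- For each $k$, each scheme for a box, and each standard bound on its constants, take the pairs for which $z$ lies in such a box satisfying $P_k$.

These countably many sets cover all pairs, so finitely many of them do. Let $k$ be the largest index that appears, and let $\mathcal B_a$ consist of the boxes from the selected schemes.

For fixed $a$, the selected sets of the first kind cover volume $\lesssim\delta^{d+1}$. They therefore cannot contain the $\delta$-neighbourhood in $Q$ of any point. ∎

### B.2 Tame maps are almost linear on most of a box

**Lemma 4.** *Let $B$ be a box with chart $\varphi$, let $f$ be a tame map, and let $\tau<1$ be dyadic. There is a definable set $B_\tau\subset B$ with $\operatorname{vol}(B\setminus B_\tau)\le C\tau\operatorname{vol}B$ such that, for $z\in B_\tau$, the map $f\circ\varphi^{-1}$ is $C^2$ near $\varphi(z)$ and its Jacobian $J$ there satisfies*
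$$\|f(z')-f(z)-J(\varphi(z')-\varphi(z))\|\le C\tau^{-1}\rho_B(z,z')\quad\text{for all }z',\tag{7}$$
$$|J_{jk}|\le\frac{\sup_Bf_j-\inf_Bf_j}{\tau\ell_k}.\tag{8}$$
*The constant $C$ does not depend on $\tau$.*

*Proof.* Put $g=f\circ\varphi^{-1}$. Call a point of the rectangle *bad* if $g$ is not $C^2$ near it, if (8) fails there, or if some $\|\partial_k\partial_jg\|$ exceeds $1/(\tau\ell_k)$.

On a line parallel to the $k$-th axis, the components of $g$ and of its bounded first derivatives have boundedly many monotone pieces, by (S1). Along such a line, therefore,
$$\int|\partial_kg_j|\le C\big(\sup_Bf_j-\inf_Bf_j\big),\qquad\int\|\partial_k\partial_jg\|\le C.$$
By Markov's inequality, the bad set has relative volume at most $C\tau$.

Rescale the rectangle to the unit cube, and remove all points within distance $\tau$ of the bad set or of the boundary. By (S3), applied to the boundary of the bad set, we remove relative volume at most $C\tau$. Let $B_\tau$ be the preimage of what remains.

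Let $z\in B_\tau$ and $v=\varphi(z')-\varphi(z)$. First move from $\varphi(z)$ along the coordinates with $|v_k|\le\tau\ell_k$. On this segment $\|\partial_j\partial_kg\|\le1/(\tau\sqrt{\ell_j\ell_k})$. The Taylor remainder is thus at most $C\tau^{-1}\sum v_k^2/\ell_k$, summed over these coordinates.

Each remaining coordinate contributes at most $C|v_k|\le C\tau^{-1}H_{\ell_k}(v_k)$, since $g$ is Lipschitz. This proves (7). ∎

### B.3 The cost accumulated by a martingale

Consider internal adapted processes $X_0,\dots,X_T$, and write $\Delta X_t=X_{t+1}-X_t$. Call $X$ *slow* if it stops moving once $\|X_t\|$ exceeds some finite bound, and
$$\mathbb E\|X_T-X_0\|+\mathbb E\sum_t\|\mathbb E_t\Delta X_t\|\lesssim1 .$$

**Lemma 5.** *Let $X$ be slow in dimension $d$. Then every box $B$ satisfies*
$$\mathbb E\sum_t\mathbf 1\{\operatorname{dist}(X_t,B)\le\delta\}\,\rho_B(X_t,X_{t+1})\lesssim1,\tag{9}$$
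*and $f(X)$ is slow for every tame function $f$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. By the induction hypothesis shears preserve slowness, and hence so do charts.

*Proof of (9).* This is a discrete form of Tanaka's formula. Let $Y=\varphi_k(X)$ and $\ell=\ell_k$. Choose a convex $g$ with $|g'|\le2$ whose second derivative is $1/\ell$ on $[-\ell,2\ell]$ and zero elsewhere. For $u\in[0,\ell]$,
$$g(u+v)-g(u)-g'(u)v\ge H_\ell(v)/2.$$

If $X_t$ is within $\delta$ of $B$, let $\lambda_t$ be the slope of $g$ at the point of $[0,\ell]$ nearest to $Y_t$. Then
$$\Delta g(Y_t)-\lambda_t\Delta Y_t\ge H_\ell(\Delta Y_t)/2-C\delta.$$
Otherwise let $\lambda_t=g'(Y_t)$, so that the left side is nonnegative. Summing over $t$ and $k$ and taking expectations gives (9).

*Proof that $f(X)$ is slow.* Fix a standard $\varepsilon>0$ and a generic point $z$. By genericity and Lemma 2, some box $B\ni z$ has $\operatorname{vol}B\le T^\varepsilon\operatorname{vol}E$ for every definable $E\ni z$.

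Take a dyadic $\tau$ of order $T^{-2\varepsilon}$. The definable set $B\setminus B_\tau$ is then too small to contain $z$. So (7) holds at $z$ with $C\tau^{-1}$ replaced by $T^{3\varepsilon}$, for some $J$ with $\|J\|_1\le T^{3\varepsilon}$.

This is an internal property of $(z,B)$. Apply Lemma 3 to it, on a cube outside which $X$ does not move. Whenever $X_t$ is in that cube, there is a box $B\in\mathcal B_a$ within $\delta$ of $X_t$, with chart $\varphi$, such that
$$|\mathbb E_t\Delta f(X_t)|\le T^{3\varepsilon}\big(\|\mathbb E_t\Delta\varphi(X_t)\|+\mathbb E_t\rho_B(X_t,X_{t+1})+C\delta\big).$$
Sum over $t$ and over the $\lesssim1$ boxes. By (9) and the slowness of $\varphi(X)$, the expected total is $\lesssim T^{3\varepsilon}$. Since $\varepsilon$ is arbitrary, it is $\lesssim1$. The other conditions for slowness follow because $f$ is tame. ∎

## C Construction of a certificate (Proof of Proposition 2)

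In this appendix the tuple $a$ also specifies a frame.

### C.1 A belief that wins against every box

**Lemma 6.** *Let $z,\tilde z\in Z$ with $\|z-\tilde z\|\le\delta$. If the column player wins at $z$ against $\rho_B$ at a level $R\ge1$, then it wins at $\tilde z$ against $\rho_B$ at level $cR$. The constant depends only on $d$, $|S|$, and bounds for the sides and bi-Lipschitz constant of $B$.*

*Proof.* The point $\tilde z-(1-2d\delta)z$ lies in $\mathcal K$ and has norm $O(\delta)$. Add any move at this point to $(1-2d\delta)$ times the winning move. The result is a move at $\tilde z$. Since $\mathcal K\subset\mathbb R^d_+$, each reward, each $x=q^{i,s}$ and each $p=p_s$ changes by $O(\delta)$.

Write $\tilde x,\tilde p$ for the new values, and compare the contributions of one signal to the two costs.

- If $p>0$ and $\|x\|\le3p$, the Lipschitz property gives $\tilde p\,\rho_B(\tilde z,\tilde x/\tilde p)\le p\,\rho_B(z,x/p)+C\delta$.
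- Otherwise the old contribution is at least $c\|x\|$, and the new one is at most $C(\|x\|+\delta)$.

So the new cost is at most $C$ times the old cost, plus $C\delta$. The errors of order $R\delta$ are absorbed by $R/(2T)$. ∎

**Lemma 7.** *There are a frame $a$ and a point $z\in Z$, generic over $a$, with the following property. For every box $B\ni z$ definable over $a$ and every standard $\beta<\alpha$, the column player wins at $z$ against $\rho_B$ at level $T^\beta$.*

*Proof.* Suppose not. For each of the finitely many cones $\mathcal K$, apply Lemma 3, with $P_k$ stating that the column player does not win at level $T^{\alpha-1/k}$. Together with Lemma 6, this gives a standard $\beta\in(0,\alpha)$ and a level $R=CT^\beta$ with the following property. For every frame $a$, every $z\in Z$ and every move at $z$, there are a box $B\in\mathcal B_a$ within $\delta$ of $z$ and a row $i$ such that
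$$r_i\le R/T+R\,\mathbb E_i\rho_B(z,z').\tag{10}$$

Start from a maximizer of $V_T$ among beliefs of mass one, and let the column player use optimal moves in (2). However we choose the rows, $R_T\le\mathbb E\sum_tr_{i_t}$.

We divide time into *epochs*. An epoch begins by choosing a frame at the current belief. It ends when the belief leaves $Z$ or time runs out. Within an epoch we choose rows by (10). To keep the frames away from the boundary of the cone, we make one modification.

- **Finite list.** At the start of each epoch, delete the coordinates smaller than $\delta$, renormalize, and let $\mathcal K$ correspond to the remaining support. The support shrinks at most $|\Theta|$ times. By the Lipschitz bound in Lemma 1, the total error is $O(T\delta)$.
- **Confidence set.** Fix a standard $q^\circ$ of mass one in the relative interior of $\mathcal C$, and track $(1-\delta)q+\delta q^\circ$ in place of $q$. Every decomposition of a belief into $m$ beliefs is a move in this model. So the tracked process also follows moves, with the same probabilities and with rewards changed by at most $4\delta$.

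In both cases $R_T\le1+\mathbb E\sum_tr_{i_t}$ for the modified process.

*Reward in one epoch.* In the frame of an epoch, the belief is a nonnegative martingale that starts at $\mathbf 1$ and is stopped on leaving $Z$. It is therefore slow. By (10), (9) and $|\mathcal B_a|\lesssim1$, the conditional expected reward of the epoch is $\lesssim R$. This bound is uniform over the internal set of histories.

*Number of epochs.* Let $\Phi(q)$ be the logarithm of the maximal determinant defining a frame at $q$, computed in a fixed basis. Suppose $q'$ lies in the relative interior of the same cone and has coordinates $z$ in that frame. The functionals $f_k/z_k$ are admissible at $q'$, so
$$\Phi(q')\ge\Phi(q)-\sum_k\log z_k .\tag{11}$$
Any two beliefs that start epochs in the same cone satisfy $(C/\delta)q-q'\in\mathcal K$. By (11), their values of $\Phi$ differ by $O(\log T)$.

Let $\chi(u)=-\log u$ for $u\ge\frac12$, continued by its tangent on $[0,\frac12]$. Then $\chi(u)\le\min\{2,-\log u\}$. Give an epoch that ends at $z$ the score $\sum_k\chi(z_k)$.

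By (11), the scores are bounded by a telescoping sum, except for the last epoch in each cone, which scores at most $2d$. So the total score is $O(\log T)$ on every path.

On the other hand, $\chi(u)+u-1$ is nonnegative, and is at least $c$ when $|u-1|\ge1/(2d)$. Since $\mathbb Ez=\mathbf 1$, the expected score of an epoch is at least $c$ times its probability of leaving $Z$. Hence the expected number of epochs is $O(\log T)$.

We conclude that $R_T\lesssim T^\beta$, which contradicts the choice of $T$. ∎

### C.2 The cost functions stabilize

Fix $a$ and $z$ as in Lemma 7.

*Nested boxes have comparable or smaller sides.* Let $B'\subset B$ be boxes. Apply Lemma 4 to $B'$, with $f$ the chart of $B$ and $\tau$ a small standard number. At a point of $B'_\tau$, the matrix $J$ has finite entries and determinant $\pm1$. So some permutation $\sigma$ has $|J_{\sigma(k)k}|\ge c$ for all $k$. By (8), $\ell'_k\le C\ell_{\sigma(k)}$. Since the sides are sorted, $\ell_k'\le C\ell_k$.

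*The limiting sides.* Let $\omega_k$ be the supremum, over boxes containing $z$, of the standard part of $-\log_T\ell_k$. It is finite by genericity. Let $L_k$ be the dyadic number in $(T^{-\omega_k}/2,\,T^{-\omega_k}]$.

Every box containing $z$ has $\ell_k\gtrsim L_k$. By Lemma 2, every definable set containing $z$ therefore has volume $\gtrsim\prod_kL_k$.

Call a box containing $z$ *$\varepsilon$-tight* if $\ell_k\le T^\varepsilon L_k$ for all $k$. Every definable $E\ni z$ contains such a box, for every standard $\varepsilon>0$. To see this, intersect $E$ with $d$ boxes that nearly attain the suprema, and apply Lemma 2.

Fix a standard $\eta>0$ such that $5\eta$ is smaller than every nonzero difference $|\omega_j-\omega_k|$. Fix an $\eta$-tight box $B\subset Z$ with chart $\varphi$, and define
$$N(v)=\sum_kH_{L_k}(v_k),\qquad\rho^*(x,x')=N\big(\varphi(x')-\varphi(x)\big).$$
The next lemma is the key step. Its conclusion loses no power of $T^\eta$.

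**Lemma 8.** *Let $B'$ be a box with chart $\varphi'$ and $z\in B'\subset B$. Let $\tau\in[T^{-\eta},1)$ be dyadic, and form $B'_\tau$ for the map $f=(\varphi,\mathrm{id})$. For $x\in B'_\tau$ and any $x'$, put $u=\varphi(x')-\varphi(x)$ and $v=\varphi'(x')-\varphi'(x)$. Then*
$$N(u)\lesssim\tau^{-1}N(v)\qquad\text{and}\qquad N(v)\lesssim\tau^{-1}N(u).$$

*Proof.* Let $J$ be the Jacobian of $\varphi\circ\varphi'^{-1}$ at $\varphi'(x)$. It has finite entries and determinant $\pm1$. By (8), $|J_{jk}|\lesssim T^{2\eta}L_j/L_k$. If $L_j<L_k$, then $L_j/L_k\le2T^{-5\eta}$. In all cases, therefore,
$$|J_{jk}|\le C\min\big\{1,\sqrt{L_j/L_k}\big\}.\tag{12}$$

Put $\Lambda=\operatorname{diag}(L_k)$. Inequality (12) says that $J$ and $\Lambda^{-1/2}J\Lambda^{1/2}$ have finite entries. Both have determinant $\pm1$, so $J^{-1}$ also satisfies (12).

Now (12) implies $H_{L_j}(J_{jk}\,y)\le CH_{L_k}(y)$ for every $y$. Hence $N(Jw)$ and $N(w)$ agree up to a constant factor, for all vectors $w$.

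Since $\ell_k'\gtrsim L_k$, inequality (7) gives $\|u-Jv\|\lesssim\tau^{-1}N(v)$. The first assertion follows from $N(u)\le2N(Jv)+2\|u-Jv\|_1$.

For the second, put $w=J^{-1}u$ and $x''=\varphi'^{-1}(\varphi'(x)+w)$. Applying (7) to $x''$ gives $\|\varphi(x'')-\varphi(x')\|\lesssim\tau^{-1}N(w)$. Charts are bi-Lipschitz, so $\|w-v\|\lesssim\tau^{-1}N(w)$. Hence $N(v)\lesssim\tau^{-1}N(w)\le C\tau^{-1}N(u)$. ∎

### C.3 Putting the pieces together

**Step 1: The point $z$ wins against $\rho^*$.** Let $\varepsilon<\eta/(d+2)$ be standard and positive. Take an $\varepsilon$-tight box $B'\subset B$ and a dyadic $\tau$ of order $T^{-(d+1)\varepsilon}$.

The set $B'\setminus B'_\tau$ has volume at most $CT^{-\varepsilon}\prod_kL_k$, so $z\in B'_\tau$. By Lemma 8 and $\ell'_k\le T^\varepsilon L_k$,
$$\rho^*(z,\cdot)\lesssim T^{(d+2)\varepsilon}\rho_{B'}(z,\cdot).$$
Since $\varepsilon$ is arbitrary, Lemma 7 shows that the column player wins at $z$ against $\rho^*$ at every level $T^\beta$ with $\beta<\alpha$ standard. Let $R$ be the largest power of two at which it does so. Then $R$ is dyadic and $R\gtrsim T^\alpha$.

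**Step 2: A whole box wins against $\rho^*$.** Consider the set of $x\in B$ at which the column player wins against $\rho^*$ at level $R$. It is definable, because $R$ and the $L_k$ are dyadic, and it contains $z$. By Lemma 2 it contains a box $B''\ni z$, with chart $\varphi''$ and sides $\ell_k''\gtrsim L_k$.

**Step 3: A sub-box wins against its own cost.** Choose a standard dyadic $\tau$ so small that $B''_\tau$ has at least half the volume of $B''$. By (S3), applied to its boundary after rescaling, $\varphi''(B''_\tau)$ contains a closed rectangle with sides $c\ell''_k$. Let $B^\circ$ be the preimage of this rectangle, with the chart $\varphi''$ translated accordingly.

For $x\in B^\circ$ and all $x'$, Lemma 8 gives
$$\rho_{B^\circ}(x,x')\lesssim N\big(\varphi''(x')-\varphi''(x)\big)\lesssim\rho^*(x,x').$$
So the column player wins throughout $B^\circ$ against $\rho_{B^\circ}$ at a common level $\gtrsim T^\alpha$. This is condition (a).

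For condition (b), apply (7) to the identity map. It gives
$$\|x'-x-J_0(\varphi''(x')-\varphi''(x))\|\le C\rho_{B^\circ}(x,x'),$$
where $J_0$ is the Jacobian of $\varphi''^{-1}$. The inverse of $J_0$ has finite entries, so we may take $G=J_0^{-1}$.

The chart is given by one formula, and all constants are standard. We have thus constructed a $D$-certificate of level $\gtrsim T^\alpha$ for a standard $D$. Transfer gives Proposition 2. ∎

## D The exponents that occur (Proof of Theorem 2)

From here on, $T$ is an ordinary integer again.

**Lemma 9.** *Consider a finite list.*

*(i) If $\alpha>0$, then for all large $T$ some belief passes test (1) at level $cT^\alpha$.*

*(ii) For two games, suppose every belief with odds $q_1/q_0\in[\omega_0/2,2\omega_0]$ passes the test at level $R$, for some $\omega_0>0$. Then $R_T\ge cR$.*

*Proof.* In a frame, $z'_\theta=z_\theta\lambda_\theta$ with $\lambda_\theta=\pi_\theta(s)/\pi(s)$. For $\lambda\ge0$,
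$$(\sqrt\lambda-1)^2\le H_1(\lambda-1)\le6(\sqrt\lambda-1)^2 .$$
Hence every $D$-certificate has $\mathbb E_i\rho_B\ge ch_i$, and (i) follows from the proof of Theorem 1.

For (ii), use the frame at odds $\omega_0$ and the box $B=Z$, with a translation as its chart. Then $\mathbb E_i\rho_B\le Ch_i$, and Proposition 1 applies. ∎

### D.1 Upper limits

For a finite list and $I\subset\Theta$, let $Y_I$ be the polytope of tuples $(y^\theta)_{\theta\in I}$ for which, under every row, the signal law does not depend on $\theta\in I$. If some $q$ with support $I$ and some $y\in Y_I$ have $\min_ir_i>0$, then repeating $y$ gives $\alpha=1$.

Otherwise, every $q$ and $y$ satisfy
$$\min_ir_i\le C\max_i\sqrt{h_i}.$$
If $Y_I\neq\emptyset$, this follows from Hoffman's bound [12]: the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. If $Y_I=\emptyset$, then $\max_ih_i$ is bounded below by compactness.

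Test (1) forces $h_i\le2/R$. So $R/T\le C/\sqrt R$, and Lemma 9(i) gives $\alpha\le\frac23$. If the feedback does not depend on the row, all $h_i$ equal some $h$. Then $R/T\le C\sqrt h-Rh\le C^2/R$, so $\alpha\le\frac12$.

For a confidence set we use the argument of [1]. Unless $\alpha=1$, every belief $(1,M)$ and every mixed column $y$ satisfy $\min_i(My)_i\le0$. Every move at a belief of mass one then has $\min_ir_i\le\mathbb E\|q'-q\|$. A bounded martingale has expected total variation $O(\sqrt T)$, so $\alpha\le\frac12$.

### D.2 Every rational exponent occurs

Claim 1 gives exponent $0$. The one-column games $(1,0)^\top$ and $(0,1)^\top$, with only the column observed, give exponent $1$. Prediction with two experts gives $\frac12$ with full feedback and $\frac23$ when each observation has a fixed cost [7].

For the other exponents, fix integers $p\ge1$ and $k>2p$, and put $\sigma=p/k$. The columns are $\varnothing,+,-,c_1,\dots,c_p,d_1,\dots,d_k$. For a mixed column $y$, put
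$$U_0=y_+-y_-,\qquad W_0=y_++y_-,\qquad U_l=y_{c_l},\qquad W_l=y_{d_l}.$$
We specify a row by its loss in game 0 and its loss in game 1. The rows are
$$(-U_0,\,0),\qquad(-U_l,\,U_{l-1})_{1\le l\le p},\qquad(W_l,\,-W_{l-1})_{1\le l\le k},\qquad(U_p-W_k,\,0).$$
Both values are $0$. Indeed, column $\varnothing$ pays nothing, the row $(-U_1,U_0)$ never loses in game 0, and the first row never loses in game 1.

In the *free* version the column is always observed. In the *paid* version these rows reveal nothing, and one extra row, with loss $1$, reveals the column. We show that the exponents are
$$\frac{1-2\sigma}{2-2\sigma}\ \ \text{(free)}\qquad\text{and}\qquad\frac{2-2\sigma}{3-2\sigma}\ \ \text{(paid)}.$$
As $\sigma$ varies, these run through all rationals in $(0,\frac12)$ and $(\frac12,\frac23)$.

Let $\omega=q_1/q_0$ and $h=\sum_j\big(\sqrt{y^0_j}-\sqrt{y^1_j}\big)^2$. Superscripts indicate the game. For each row, $(1+\omega)r_i$ is its loss in game 0 plus $\omega$ times its loss in game 1. A row that reveals the column has $h/2\le h_i\le h$.

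**Lower bounds.** For small $\omega$, put $g=\omega^k$ and $\varepsilon=2^{p+2}\omega^{k-p}$. Choose $U_0^0=-g$ and $U_0^1=\varepsilon$. In both games choose
$$W_0=\tfrac12,\qquad U_l=(\omega/2)^l\varepsilon,\qquad W_l=\omega W_{l-1}+g\qquad(l\ge1),$$
with the remaining mass on $\varnothing$. Then $U_p=4g$ and $W_k\le3g$. So every row has $r_i\ge g/2$, and $h\le C\omega^{2k-2p}$.

Take $\omega_0=T^{-1/(2k-2p)}$ in the free version and $\omega_0=T^{-1/(3k-2p)}$ in the paid version. Lemma 9(ii) then applies with $R=cT\omega_0^k$, which gives the stated lower bounds.

**Upper bounds.** Take a belief that passes the test at level $R=cT^\alpha$. Both games lie in its support, since otherwise $\min_ir_i\le0$.

In the free version put $\gamma=R/T+Rh/2$. In the paid version put $\gamma=R/T$, and note that the extra row gives $h\le2/R$ while the lower bound gives $\alpha>\frac12$. In both versions, for large $T$, every original row has $r_i\ge\gamma\ge2h$.

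Each column satisfies $y^1_j\le2y^0_j+2h$, and symmetrically. The two chains of rows therefore give $U_l^1\le2\omega U_{l-1}^1$ and $W_l^1\ge\omega W^1_{l-1}/2$. Hence
$$U_p^0\le(2\omega)^pU_0^1,\qquad W_k^0\ge(\omega/2)^kW_0^1 .$$
The first row gives $U_0^0\le-\gamma$. By the Cauchy–Schwarz inequality,
$$U_0^1\le U_0^0+2\sqrt{W_0^1h}+h\le2\sqrt{W_0^1h}.$$
The last row gives $U_p^0>0$, so $W_0^1>0$. It also gives
$$U_p^0\ge W_k^0+\gamma\ge(W_k^0)^\sigma\gamma^{1-\sigma}\ge(\omega/2)^p\sqrt{W_0^1}\,\gamma^{1-\sigma}.$$
Combining these three displays yields $h\ge c\gamma^{2-2\sigma}$.

In the free version, $\gamma\ge Rh/2$ and $\gamma\ge R/T$ now give $R\,(R/T)^{1-2\sigma}\le C$. In the paid version, $(R/T)^{2-2\sigma}\le C/R$. These match the lower bounds.

A pair of games with the column observed is an instance of both models. This proves the first three rows of Table 1.

### D.3 Bandit feedback with a hidden opponent

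Fix $k\ge1$. The columns are the vectors $x\in\{0,1\}^k$, and we put $x_0=1$. The signal is the reward alone.

For $0\le l<k$, row $l$ has mean reward $-x_l/4$ in both games. If $x_{l+1}=0$, this reward takes the values $\pm1$. If $x_{l+1}=1$, it takes the values $\pm\frac12$ in game 0 and $\pm\frac34$ in game 1.

Two further rows have rewards $\pm1$. Their means are $(x_k/4,\,-3x_k/4)$ in game 0 and $(-3x_k/4,\,x_k/4)$ in game 1. Both games have value $0$.

**Upper bound.** Take a belief that passes the test at level $R$. As before, both games lie in its support. Let $\nu_l$ be the sum over the two games of the probability that $x_l=1$.

Row $l$ has $r_l\le\nu_l/4$ and $h_l\ge\nu_{l+1}/2$, so $\nu_{l+1}\le\nu_l/R$. The last two rows give $R/T\le\nu_k\le2R^{-k}$. Hence $\alpha\le1/(k+1)$.

**Lower bound.** Let $R\ge1$ and let $c$ be a small constant. In both games, draw $x_1,\dots,x_k$ independently, with $x_l$ having mean $(c/R)^l$. Row $l$ then has $r_l=(c/R)^l/4$ and $h_l\le4(c/R)^{l+1}$.

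For odds in $[\frac12,2]$, the last two rows have $r_i\ge(c/R)^k/12$ and $h_i\le C(c/R)^{2k}$. So the test is passed at level $R=c'T^{1/(k+1)}$ for a small $c'>0$. Lemma 9(ii) gives $\alpha=1/(k+1)$, which proves the last row of Table 1. ∎
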